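\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\att}{\mathrm{Attention}}
\newcommand{\attc}{\mathsf{AttC}}
\newcommand{\OVH}{\mathsf{OVH}}
\newcommand{\SETH}{\mathsf{SETH}}
\newcommand{\mip}{\mathsf{Max}\text{-}\mathsf{IP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Attention with Any Temperature in Logarithmic Dimension:\\ A Trichotomy for Score Functions}
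\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Computed directly, Attention on $n$ tokens takes quadratic time. Gupta, Huang, Saha, Xu and Ye [ICLR 2026] showed that dot-product Attention has a truly subquadratic algorithm at every temperature when the head dimension $d$ is constant. Under the Orthogonal Vectors Hypothesis ($\OVH$), this is now known to fail for every $d=\omega(1)$.

Is the obstacle the low temperature, or the dot product? We show that it is the dot product. If tokens are compared by $\ell_1$ distance or by a ReLU layer, then Attention in dimension $d=c\log n$ can be computed to error $\eps$ in time $n^{2-\Omega(1/(c\log^2 c))}\,\polylog(nB/\eps)$ for every constant $c\ge3$. Here $B$ bounds the entries and the inverse temperature. We then classify all scores of the form $\sum_t\phi(q_t,k_t)$ with $\phi$ continuous and piecewise polynomial. Under $\OVH$ exactly three behaviors occur. Either the problem is trivial, or truly subquadratic time is possible up to $d=O(\log n)$ and no further, or it is possible up to $d=O(1)$ and no further. The last case holds precisely when $\phi$ has a nonzero mixed second derivative somewhere.

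Our method also gives the first truly subquadratic algorithm for exact offline $\ell_1$ nearest neighbors with large coordinates in every dimension $O(\log n)$.
\end{abstract}

\section{Introduction}

An Attention unit assigns a score to each pair of a query and a key, applies softmax to the scores of each query, and uses the result to average a list of values. There are $n^2$ scores, but the input and output have size only $O(nd)$. How much of the quadratic cost can be avoided depends on the \emph{temperature} of the softmax. At high temperature the Attention matrix is close to a low-rank matrix, and almost linear time suffices in dimension $O(\log n)$ \cite{AS23}. At low temperature, Attention performs an exact similarity search.

Gupta, Huang, Saha, Xu and Ye \cite{GHSXY} asked when Attention is subquadratic with no assumption on the temperature. For dot-product scores they gave an $\tilde O(n^{2-1/d})$-time algorithm for constant $d$, and proved hardness for $d=2^{\Theta(\log^*n)}$. The hardness has since been extended to every $d=\omega(1)$ \cite{SXY26}. So for the dot product, nothing beyond constant dimension is possible.

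Other scores are also in use. The Attention of Bahdanau, Cho and Bengio \cite{BCB15} compares a query and a key by a neural network with one hidden layer. GATv2 \cite{BAY22} does the same with a piecewise linear activation, and Adder Attention \cite{SWC21} uses the $\ell_1$ distance. We therefore treat the score as a parameter.

\begin{definition}[Attention]
For a score matrix $S\in\R^{n\times n}$, values $V\in\R^{n\times d}$ and a temperature $T>0$, let $\att(S,V,T):=D^{-1}AV$, where $A_{ij}=\exp(S_{ij}/T)$ and $D=\mathrm{diag}(A\mathbf 1)$.
\end{definition}

For an integer $B\ge2$, call a number \emph{$B$-bounded} if it is a multiple of $1/B$ in $[-B,B]$.

\begin{definition}[$\attc_\phi(n,d,B,\eps)$]
Fix $r\ge1$ and $\phi:\R^r\times\R^r\to\R$. The input consists of $Q_{i,t},K_{j,t}\in\R^r$ for $i,j\in[n]$ and $t\in[d]$, values $V\in\R^{n\times d}$, and a temperature $T>0$. All input numbers are $B$-bounded. The task is to output $O$ with $\|O-\att(S,V,T)\|_\infty<\eps$, where
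\[
S_{ij}=\sum_{t=1}^d\phi(Q_{i,t},K_{j,t}).
\]
\end{definition}

The main examples have $r=1$: the dot product is $\phi(q,k)=qk$, and the $\ell_1$ score is $\phi(q,k)=-|q-k|$. Following \cite{GHSXY}, we call an algorithm \emph{truly subquadratic} if it runs in time $O(n^{2-\delta})\cdot\polylog(B/\eps)$ for a constant $\delta>0$. Such an algorithm pays only for the number of bits in the temperature.

\begin{center}
\emph{Question 1: Does any nontrivial score admit truly subquadratic Attention\\ at every temperature and in every dimension $d=O(\log n)$?}
\end{center}

The known tools each stop short of this. Orthogonal range searching handles $\ell_1$ scores of any magnitude, but its cost is exponential in $d$. It is subquadratic only for $d\le c_0\log n$, where $c_0$ is a small constant. The polynomial method reaches dimension $c\log n$ for every $c$, but its savings for $\ell_1$ distances disappear as the coordinates grow. Our main algorithm has neither restriction.

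\begin{theorem}[Special case of Theorem~\ref{thm:main}]\label{m-thm:alg}
Let $d\le c\log n$ with $c\ge3$, and let
\[
S_{ij}=-\sum_{t=1}^d|Q_{i,t}-K_{j,t}|\qquad\text{or}\qquad S_{ij}=\sum_{t=1}^d w_t\max(0,\,Q_{i,t}+K_{j,t}).
\]
If all inputs are $B$-bounded, a randomized algorithm computes $\att(S,V,T)$ to entrywise error $\eps$ in time $n^{2-\Omega(1/(c\log^2c))}\cdot\poly(c,\log(nB/\eps))$.
\end{theorem}

Thus two natural scores have very different critical dimensions, and one would like to know the reason.

\begin{center}
\emph{Question 2: Which property of a score determines the dimension\\ at which Attention with any temperature becomes hard?}
\end{center}

We answer this for every continuous piecewise polynomial $\phi$ (see Section~\ref{sec:prelim}). Call $\phi$ \emph{separable} if $\phi(q,k)=\alpha(q)+\beta(k)$ for some functions $\alpha,\beta$. Call $\phi$ \emph{curved} if it is $C^3$ near some point at which a mixed derivative $\partial^2\phi/\partial q_a\partial k_b$ is nonzero.

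\begin{theorem}[Trichotomy]\label{m-thm:tri}
Let $\phi$ be continuous and piecewise polynomial. Exactly one of the following cases applies.
\begin{enumerate}
\item $\phi$ is separable. Then $\attc_\phi$ takes time $nd\cdot\polylog(nB/\eps)$.
\item $\phi$ is neither separable nor curved. Then $\attc_\phi$ is truly subquadratic for every $d=O(\log n)$. Under $\OVH$, it is not truly subquadratic for any $d=\omega(\log n)$.
\item $\phi$ is curved. Then $\attc_\phi$ is truly subquadratic for every $d=O(1)$. Under $\OVH$, it is not truly subquadratic for any $d=\omega(1)$.
\end{enumerate}
The lower bounds hold with $B,1/\eps\le\poly(n)$.
\end{theorem}

The main new ingredient is the algorithm in the second case. The other bounds adapt known arguments for the dot product. The lower bound in the third case applies to every curved $\phi$, including $\tanh(q+k)$. Replacing $\tanh$ by ReLU therefore moves the critical dimension from constant to logarithmic. Table~\ref{tbl} collects the bounds.

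\begin{table}[ht]
\centering
\begin{tabular}{||c|c|c|c||}
\hline
Score & Subquadratic for & Hard for & Previously subquadratic for\\
\hline\hline
dot product & $d=O(1)$ & $d=\omega(1)$ \cite{SXY26} & $d=O(1)$ \cite{GHSXY}\\
any curved $\phi$ & $d=O(1)$ & $d=\omega(1)$ & --\\
$\ell_1$, ReLU & $d=O(\log n)$ & $d=\omega(\log n)$ & $d\le c_0\log n$\\
any other non-separable $\phi$ & $d=O(\log n)$ & $d=\omega(\log n)$ & --\\
\hline
\end{tabular}
\caption{Attention with any temperature, for continuous piecewise polynomial scores.}
\label{tbl}
\end{table}

{\bf Consequences at Zero Temperature.}
Our algorithm finds the largest score in each row exactly. This yields a new bound for a basic geometric problem.

\begin{corollary}\label{cor:nn}
Given $n$ query points and $n$ data points in $\{-B,\dots,B\}^d$, where $d\le c\log n$ and $c\ge3$, an exact $\ell_1$ nearest neighbor of every query can be found in randomized time $n^{2-\Omega(1/(c\log^2c))}\cdot\poly(c,\log(nB))$.

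Consequently, under $\OVH$, for $1\le p\le\infty$ and $d=\Theta(\log n)$, the same problem in $\ell_p$ is truly subquadratic if and only if $p\in\{1,\infty\}$.
\end{corollary}

The exponent has the same form as the one Alman and Williams \cite{AW15} obtained for $0/1$ coordinates. A second consequence is an algorithm for Max-3-SAT with any number of clauses and exponentially large weights that beats exhaustive search by an exponential factor (Corollary~\ref{cor:cubic}).

\subsection{Technical Overview}

We describe the algorithm for $\ell_1$ scores. The only property we use is that the score matrix has the form
\begin{equation}\label{eq:ps}
S_{ij}=\sum_{t=1}^m z_t(i,j)\,\bigl(\alpha_t(i)+\beta_t(j)\bigr),\qquad m=O(\log n),
\end{equation}
where each $z_t(i,j)\in\{0,1\}$ is the outcome of a comparison. The numbers $\alpha_t(i)$ and $\beta_t(j)$ are integers after scaling, and they may be huge.

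As in \cite{GHSXY}, only the scores in a short window below the row maximum matter, and there the exponential can be replaced by a polynomial. So we must sum a polynomial over the keys in the window. In \cite{GHSXY} this is done by halfspace range searching. That saves a factor $n^{1/d}$, which is only a constant when $d=\Theta(\log n)$. We instead use bit scaling and Chinese remaindering to reduce to \emph{counting the zeros} in each row of a matrix of the form \eqref{eq:ps}.

{\bf Removing the Large Numbers.}
Whether $S_{ij}=0$ can be tested by averaging $\cos(2\pi\lambda S_{ij})$ over a few random frequencies $\lambda$. Each cosine depends only on $\lambda S_{ij}$ modulo $1$. Since $z_t\in\{0,1\}$, we may reduce each $\lambda\alpha_t(i)$ and each $\lambda\beta_t(j)$ modulo $1$ separately. This produces a matrix of the form \eqref{eq:ps} with bounded terms, whatever the temperature was. There is no such step for a product of two large numbers.

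The new entries can still have size $\Theta(m)$, which would require a Taylor expansion of degree $\Theta(m)$ and rank $n^{\Theta(c)}$. To shrink them we use a random shift $\theta_t$ shared by all queries and keys. Writing $\{\cdot\}$ for the fractional part, the quantity
\[
\{\theta_t+\lambda\alpha_t(i)\}-\{\theta_t-\lambda\beta_t(j)\}
\]
has the right residue modulo $1$, is still a row term plus a column term, and has \emph{mean zero} for every pair $(i,j)$. The sum over $t$ is then concentrated. A polynomial of degree $g=\gamma\log n$, for a small constant $\gamma$, approximates the cosine except with polynomially small probability.

{\bf Removing the Comparisons.}
Each monomial of this polynomial involves at most $g$ of the $m$ comparisons. Geometric divide and conquer is too expensive for $m$ comparisons, but it is affordable for $g$. It writes the polynomial as a matrix of rank $n^{0.1}$ plus a sparse matrix. Rectangular matrix multiplication then counts the zeros between every query and every small group of keys.

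{\bf Outline.}
Section~\ref{sec:alg} contains the algorithms, Section~\ref{sec:apps} their consequences, and Section~\ref{sec:hard} the lower bounds.

\subsection{Related Work}

{\bf Complexity of Attention.}
Quadratic lower bounds for dot-product Attention appear in \cite{KWH23,AS23,GHSXY,HAP26}. In low dimension they rest on the hardness of maximum inner product \cite{Wil18,Che18,SXY26}. Huang and Chen \cite{HC26} improved the exponent for constant $d\ge2$ to $2-2/(\lfloor d/2\rfloor+1)$. Alman, Chu, Schild and Song \cite{ACSS20} classify kernels that are functions of the Euclidean distance. Sums of the kernel $\exp(-\|q-k\|_1)$ can be computed in near-linear time for fixed $d$, at a cost exponential in $d$ \cite{LW21}. Rux, Hertrich and Neumayer \cite{RHN26} avoid this cost by using a sum of one-dimensional kernels in place of their product. We keep the softmax unchanged.

{\bf Exact Nearest Neighbors.}
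The classical approach to $\ell_1$ solves one dominance problem for each of the $2^d$ orthants \cite{GBT84}. In dimension $c\log n$, truly subquadratic offline algorithms are known for the Hamming metric \cite{AW15,ACW16} and for $\ell_\infty$ \cite{Cha17}. The Hamming algorithms extend to $\ell_1$ on $\{0,\dots,B\}^d$, but the saving in the exponent decays polynomially with $B$. For constant $B$, the dependence on $c$ in \cite{ACW16} is better than ours.

{\bf Origin of the Techniques.}
The window argument is from \cite{GHSXY}. Grouping inputs and evaluating a probabilistic polynomial by rectangular matrix multiplication is the polynomial method of \cite{Wil14,AWY15}. Alman and Williams \cite{AW15,AW17} used concentration to lower the degree or rank of such a representation, including for the Walsh--Hadamard matrix. Writing a threshold as a disjoint union of equalities is standard \cite{HP10,VW13}, as are randomly shifted rounding and multilevel cuttings. Our contribution is to combine shifted rounding of phases with these tools, so that concentration applies to arbitrarily large terms on both the query side and the key side. We do not use the recent algorithms for APSP and 3SUM \cite{AV26}.

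\section{Preliminaries}\label{sec:prelim}

Logarithms are natural unless a base is given, and $0<\eps<1$. We write $[\mathcal E]\in\{0,1\}$ for the indicator of a condition $\mathcal E$. Randomized algorithms succeed with probability $1-1/\poly(n)$. In Theorem~\ref{m-thm:tri} and in the lower bounds, $d=d(n)$ is at most $n^{o(1)}$ and is computable in time $n^{o(1)}$. A \emph{rectangle} is a set $I\times J\subseteq[n]^2$.

A finite list $\mathcal P$ of nonzero polynomials divides $\R^{2r}$ into \emph{cells}, the nonempty sets on which each member of $\mathcal P$ has a prescribed sign in $\{-,0,+\}$. The function $\phi$ is \emph{piecewise polynomial} if, for some such list, it agrees with a polynomial $F_\sigma$ on each cell $\sigma$. All these polynomials have rational coefficients. Hidden constants may depend on $\phi$.

{\bf Algorithmic Tools.}
A hyperplane \emph{crosses} a relatively open simplex if it meets the simplex without containing it.

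\begin{theorem}[Cuttings \cite{Cla87,Cha93}]\label{thm:cut}
Fix $\kappa$. Given a list of $N$ hyperplanes in $\R^\kappa$ with $L$-bit integer coefficients, one can partition $[-2^L,2^L]^\kappa$ into $O(1)$ relatively open simplices, each crossed by at most $N/2$ of the hyperplanes, in expected time $N\cdot\poly(L)$.
\end{theorem}

For this it suffices to triangulate the arrangement of a constant-size random sample, and to resample if the bound fails.

\begin{theorem}[\cite{Cop82}, see also \cite{Wil14}]\label{thm:mm}
An $N\times N^{0.17}$ matrix and an $N^{0.17}\times N$ matrix with $L$-bit integer entries can be multiplied in time $N^2\cdot\poly(L,\log N)$.
\end{theorem}

{\bf Fine-grained Complexity Hypotheses.}

\begin{hypothesis}[$\OVH$]
For every $\delta>0$ there is a $c$ such that no randomized $O(n^{2-\delta})$-time algorithm decides, given $x_1,\dots,x_n,y_1,\dots,y_n\in\{0,1\}^{c\log n}$, whether $\ip{x_i}{y_j}=0$ for some $i,j$.
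\end{hypothesis}

The Strong Exponential Time Hypothesis ($\SETH$) implies $\OVH$ \cite{Wil05}. We assume only $\OVH$. The distinction now matters, since a subexponential algorithm for 3-SAT has been announced (see \cite{Maj26}). We know of no refutation of $\OVH$.

The problem $\mip$ asks for $\max_{i,j}\ip{x_i}{y_j}$, given two lists of $n$ integer vectors.

\begin{theorem}[\cite{SXY26}]\label{thm:sxy}
Assume $\OVH$, and let $d'(n)=\omega(1)$ be computable in time $n^{o(1)}$. Then $\mip$ in dimension $d'$ with $O(\log n)$-bit entries requires time $n^{2-o(1)}$.
\end{theorem}

\section{Fast Attention for Piecewise Separable Scores}\label{sec:alg}

Fix a constant $\kappa$, on which hidden constants may depend. A \emph{sign test} is a map $(i,j)\mapsto\mathrm{sgn}\ip{a_i}{b_j}$, given by vectors $a_1,\dots,a_n,b_1,\dots,b_n\in\Z^\kappa$. A \emph{simple predicate} is a $\{0,1\}$-valued function of at most $\kappa$ sign tests.

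For example, consider an integer polynomial of constant degree in $O(1)$ integers attached to $i$ and $O(1)$ integers attached to $j$. Its sign is a sign test for a suitable $\kappa$: list the monomials in the variables of $j$ in $b_j$, and their coefficients in $a_i$.

\begin{definition}
An $n\times n$ matrix $S$ is \emph{piecewise separable with $m$ terms} if it is given in the form \eqref{eq:ps}, with simple predicates $z_t$ and integers $\alpha_t(i),\beta_t(j)$. It has \emph{bit length} $L$ if all integers in this description have absolute value below $2^L$.
\end{definition}

At the cost of one more term, we assume that $z_1\equiv1$. The matrices with a given list of predicates are then closed under integer linear combinations. They include every integer matrix that depends only on $i$ or only on $j$.

\begin{theorem}\label{thm:main}
Let $c\ge3$, and let $S$ be piecewise separable with at most $c\log n$ terms and bit length $O(\log B)$. Let $T>0$ and the entries of $V\in\R^{n\times d}$ be $B$-bounded. A randomized algorithm computes all row maxima of $S$ exactly, and $\att(S,V,T)$ to entrywise error $\eps$, in time
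\[
d\cdot n^{2-\Omega(1/(c\log^2c))}\cdot\poly(c,\log(nB/\eps)).
\]
\end{theorem}

\subsection{Warm-up: Constant Dimension}

We first extend the algorithm of \cite{GHSXY} to all piecewise polynomial scores. Both lemmas of this subsection will be used again in logarithmic dimension.

\paragraph{Step 1: Reducing to Window Sums.}

\begin{definition}
A \emph{window query} to an integer matrix $S$ consists of integers $\tau_1,\dots,\tau_n$, integers $w_1,\dots,w_n$, and an integer polynomial $P$. Its answer is the list of sums
\[
\sum_{j:\,S_{ij}\ge\tau_i}w_j\,P(S_{ij}-\tau_i),\qquad i\in[n].
\]
The query has \emph{size} $L$ if the degree of $P$ and the bit lengths of all its integers are at most $L$.
\end{definition}

\begin{lemma}[Following \cite{GHSXY}]\label{lem:window}
Let $S$ be an integer matrix with $\|S\|_\infty\le B$, and let $T$ and the entries of $V$ be $B$-bounded. The row maxima of $S$ can be found with $O(\log B)$ window queries. With $d+1$ further queries, $\att(S,V,T)$ can be computed to error $\eps$. The queries have size $\polylog(nB/\eps)$, and the remaining work takes time $nd\cdot\polylog(nB/\eps)$.
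\end{lemma}

\begin{proof}
Let $\mu_i=\max_jS_{ij}$. With $P\equiv1$ and $w\equiv1$, the $i$-th sum is positive exactly when $\tau_i\le\mu_i$. Binary search, run in all rows at once, finds every $\mu_i$.

Put $\eps'=\eps/(8B)$, $W=\lceil\log(n/\eps')\rceil$, $\tau_i=\mu_i-\lfloor WT\rfloor$ and $x_{ij}=(S_{ij}-\mu_i)/T$. The $(i,t)$ entry of the output is $Y/Z$, where $Y=\sum_je^{x_{ij}}V_{j,t}$ and $Z=\sum_je^{x_{ij}}\ge1$.

If $S_{ij}<\tau_i$, then $x_{ij}<-W$, and we replace $e^{x_{ij}}$ by $0$. Otherwise $x_{ij}\in[-W,0]$, and we replace $e^{x_{ij}}$ by its Taylor polynomial of degree $8W$, whose error is at most $W^{8W+1}/(8W+1)!\le e^{-W}$. In both cases the weight changes by at most $\eps'/n$. So the resulting sums satisfy $|\hat Z-Z|\le\eps'$ and $|\hat Y-Y|\le\eps'B$. Since $|Y|\le BZ$,
\[
\left|\frac{\hat Y}{\hat Z}-\frac YZ\right|\le\frac{|\hat Y-Y|+B|\hat Z-Z|}{\hat Z}\le4\eps'B<\eps .
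\]
Finally, $x_{ij}=(S_{ij}-\tau_i-\lfloor WT\rfloor)/T$ is the same affine function of $S_{ij}-\tau_i$ in every row. After clearing denominators, one window query gives $\hat Z$ for all rows, and one query per column of $V$ gives $\hat Y$.
\end{proof}

When the entries of $S$ are larger than $B$, we apply the lemma with $B$ replaced by a multiple of $B$ that bounds them.

\paragraph{Step 2: Making Sign Tests Constant on Rectangles.}

\begin{lemma}\label{lem:partition}
Given at most $s$ sign tests with $L$-bit vectors, one can partition $[n]^2$ into $2^{O(s)}$ rectangles, each marked \emph{clean} or \emph{dirty}, in expected time $2^{O(s)}n\cdot\poly(L)$. Every test is constant on every clean rectangle, and the dirty rectangles contain at most $2^{-s}n^2$ pairs in total.
\end{lemma}

\begin{proof}
Each rectangle carries a counter $h$, meaning that all tests except the first $h$ are constant on it. We start from $[n]^2$, with $h$ equal to the number of tests.

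In one round, we split each rectangle $I\times J$ with $h\ge1$ as follows. Let test $h$ be $\mathrm{sgn}\ip{a_i}{b_j}$. Apply Theorem~\ref{thm:cut} to the hyperplanes $\{a:\ip{a}{b_j}=0\}$ with $j\in J$ and $b_j\neq0$. Split $I$ according to the simplex containing $a_i$. For each simplex, split $J$ into four classes: the hyperplane crosses the simplex, or $\ip{\cdot}{b_j}$ is positive on all of it, zero on all of it, or negative on all of it. The first class keeps the counter $h$, and the other three get $h-1$. This creates $O(1)$ rectangles, and at most half of the pairs in $I\times J$ keep their counter.

Let $\Phi$ be the sum of $2^h|I||J|$ over the rectangles with $h\ge1$. Initially $\Phi\le2^sn^2$. Each round multiplies $\Phi$ by at most $\frac12+\frac12\cdot\frac12=\frac34$. Since $(3/4)^6<1/4$, after $6s$ rounds we have $\Phi\le2^{-s}n^2$. We mark the rectangles with $h=0$ clean and the others dirty. There are $2^{O(s)}$ rectangles throughout, and each is split in expected time $n\cdot\poly(L)$.
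\end{proof}

\begin{lemma}\label{lem:const}
If $\phi$ is piecewise polynomial and $d=O(1)$, then $\attc_\phi$ is truly subquadratic.
\end{lemma}

\begin{proof}
Multiply $S$ and $T$ by a common denominator of size $\poly(B)$, so that $S$ is integral. By Lemma~\ref{lem:window} it suffices to answer a window query of size $L=\polylog(nB/\eps)$.

The entry $S_{ij}$ equals $F(Q_i,K_j)$ for one of $O(1)$ polynomials $F$, and $O(1)$ sign tests determine which one. Add the sign test of $F(Q_i,K_j)-\tau_i$ for each $F$. Apply Lemma~\ref{lem:partition} with $s=\lfloor\delta\log_2n\rfloor$, where the constant $\delta>0$ is small enough that the factor $2^{O(s)}$ is at most $\sqrt n$. We handle the $O(n^{2-\delta})$ dirty pairs one at a time.

A clean rectangle $I\times J$ lies entirely inside or entirely outside the window, and it uses a single $F$. As a polynomial in the $O(1)$ coordinates of $K_j$, the expression $P(F(Q_i,K_j)-\tau_i)$ has $\poly(L)$ monomials. We compute the $w$-weighted sum of each monomial over $J$ once, and combine these sums for each $i\in I$. Over all clean rectangles this takes time $n^{3/2}\poly(L)$.
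\end{proof}

\subsection{Counting Zeros in Logarithmic Dimension}

The next theorem is the core of the paper.

\begin{theorem}\label{thm:zeros}
Let $c\ge3$, and let $S$ be piecewise separable with at most $c\log n$ terms and bit length $L$. The numbers $|\{j:S_{ij}=0\}|$ for all $i\in[n]$ can be computed in randomized time $n^{2-\Omega(1/(c\log^2c))}\cdot\poly(c,L,\log n)$.
\end{theorem}

Add zero terms so that $m=\lceil c\log n\rceil$. For a small constant $\gamma\in(0,1/2)$, to be fixed in Step 4, put
\[
g=\left\lfloor\frac{\gamma\log n}{\log c}\right\rfloor,\qquad
G=\left\lfloor\frac1{32}\exp\Bigl(\frac{g^2}{2000\,m}\Bigr)\right\rfloor,\qquad
M=(40G)^2 .
\]
If $G=0$, then $\log n=O(c\log^2c)$, and inspecting all pairs meets the time bound. So assume $G\ge1$. Then $1\le g\le m$, hence $G\le2^g/32$, and
\[
n^2/G=O\bigl(n^{2-\Omega(1/(c\log^2c))}\bigr).
\]
Divide the columns into $\lceil n/G\rceil$ \emph{groups} of at most $G$ columns each. For every row $i$ and every group $\Gamma$ we will compute
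\[
Z(i,\Gamma)=|\{j\in\Gamma:S_{ij}=0\}|.
\]
Let $N=M\cdot2m\cdot2^L$ and $\Lambda=\{0,\frac1N,\dots,\frac{N-1}N\}$. Draw $\lambda,\theta_1,\dots,\theta_m$ independently and uniformly from $\Lambda$.

\paragraph{Step 1: From Zeros to Phases.}
Define
\[
E_{ij}=\frac1M\sum_{a=0}^{M-1}\cos(2\pi a\lambda S_{ij}).
\]

\begin{lemma}\label{lem:phase}
For each $i$ and $\Gamma$, with probability at least $9/10$ we have $\bigl|\sum_{j\in\Gamma}E_{ij}-Z(i,\Gamma)\bigr|\le1/4$.
\end{lemma}

\begin{proof}
If $S_{ij}=0$, then $E_{ij}=1$. Suppose $S_{ij}\ne0$. For distinct $a,a'\in\{0,\dots,M-1\}$ we have $0<|(a-a')S_{ij}|<N$. Hence the $M$ functions $\lambda\mapsto\exp(2\pi\sqrt{-1}\,a\lambda S_{ij})$ are orthonormal on $\Lambda$. Their average has mean squared modulus $1/M$, and $E_{ij}$ is its real part. So $\E|E_{ij}|\le M^{-1/2}=1/(40G)$. Now sum over the group and apply Markov's inequality.
\end{proof}

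\paragraph{Step 2: Choosing Small Representatives.}
For $0\le a<M$ and $t\in[m]$, define the fractional parts
\[
\xi_{a,t}(i)=\{\theta_t+a\lambda\alpha_t(i)\},\qquad
\zeta_{a,t}(j)=\{\theta_t-a\lambda\beta_t(j)\},
\]
and put
\[
U_a(i,j)=\sum_{t=1}^mz_t(i,j)\,\bigl(\xi_{a,t}(i)-\zeta_{a,t}(j)\bigr).
\]

\begin{lemma}\label{lem:small}
We always have $U_a(i,j)\equiv a\lambda S_{ij}\pmod1$. For each $i$ and $\Gamma$, with probability at least $9/10$ we have $|U_a(i,j)|\le g/35$ for all $j\in\Gamma$ and all $0\le a<M$.
\end{lemma}

\begin{proof}
Fix $\lambda,a,i,j$, and let $X_t=\xi_{a,t}(i)-\zeta_{a,t}(j)$. The shift cancels modulo $1$, so $X_t\equiv a\lambda(\alpha_t(i)+\beta_t(j))$. Since each $z_t(i,j)$ is an integer, the first claim follows.

The variables $X_t$ are independent, because $X_t$ depends only on $\theta_t$. Both $\xi_{a,t}(i)$ and $\zeta_{a,t}(j)$ are uniform on $\Lambda$, so $\E X_t=0$. Moreover, $X_t$ lies in $(-1,1)$ and has a fixed residue modulo $1$, so it is confined to an interval of length $1$. The coefficients $z_t(i,j)\in\{0,1\}$ are not random. By Hoeffding's inequality,
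\[
\Pr\bigl[|U_a(i,j)|>g/35\bigr]\le2\exp\Bigl(-\frac{2g^2}{1225\,m}\Bigr)\le2\exp\Bigl(-\frac{3g^2}{2000\,m}\Bigr)\le\frac{2}{(32G)^3}.
\]
There are at most $GM=1600G^3$ pairs $(j,a)$, and $3200/32^3<1/10$.
\end{proof}

\paragraph{Step 3: Polynomial Approximation of the Cosine.}
For $|u|\le g/35$, the Taylor polynomial of order $g$ of $\cos(2\pi u)$ has error at most
\[
\frac{(2\pi|u|)^{g+1}}{(g+1)!}\le\Bigl(\frac{2\pi e}{35}\Bigr)^{g+1}\le2^{-g-1}.
\]
Round its coefficients to $\poly(g)$ binary digits. This gives a rational polynomial $C$ of degree at most $g$ whose error on this range is at most $2^{-g}$. Define
\[
\hat E_{ij}=\frac1M\sum_{a=0}^{M-1}C\bigl(U_a(i,j)\bigr),\qquad
\hat Z(i,\Gamma)=\sum_{j\in\Gamma}\hat E_{ij}.
\]

\begin{lemma}\label{lem:round}
For each $i$ and $\Gamma$, with probability at least $4/5$ the integer nearest to $\hat Z(i,\Gamma)$ is $Z(i,\Gamma)$.
\end{lemma}

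\begin{proof}
Suppose that the events of Lemmas~\ref{lem:phase} and~\ref{lem:small} both hold. Then $|\hat E_{ij}-E_{ij}|\le2^{-g}$ for all $j\in\Gamma$. Therefore $|\hat Z(i,\Gamma)-Z(i,\Gamma)|\le\frac14+G2^{-g}<\frac12$.
\end{proof}

Outside these events $\hat Z(i,\Gamma)$ can be very large. This does not affect other rows or groups, because the next step uses exact arithmetic.

\paragraph{Step 4: Evaluating the Polynomial on All Groups.}

\begin{lemma}\label{lem:eval}
If $\gamma$ is small enough, then for any $\lambda,\theta_1,\dots,\theta_m$, all values $\hat Z(i,\Gamma)$ can be computed exactly in expected time $(n^2/G)\cdot\poly(m,L)$.
\end{lemma}

\begin{proof}
Expand $C(U_a(i,j))$ as a polynomial in the $2m$ quantities $z_t(i,j)\xi_{a,t}(i)$ and $z_t(i,j)\zeta_{a,t}(j)$. It has at most $R=\binom{2m+g}{g}$ monomials. Since $z_t^2=z_t$, the matrix $\hat E$ is a sum of at most $MR$ \emph{summands} of the form
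\[
(i,j)\ \longmapsto\ f(i)\,f'(j)\prod_{t\in\Sigma}z_t(i,j),\qquad\Sigma\subseteq[m],\quad|\Sigma|\le g .
\]
The numbers $f(i)$ and $f'(j)$ are rational. They have a common denominator of $\poly(m,L)$ bits, and each can be computed in time $\poly(m,L)$.

The product over $\Sigma$ depends on at most $\kappa g$ sign tests. For each summand, apply Lemma~\ref{lem:partition} to these tests with
\[
s=\kappa g+\lceil\log_2(MRG)\rceil .
\]
At each dirty pair, we evaluate the summand directly and add the result to the appropriate $\hat Z(i,\Gamma)$. The total number of such evaluations is at most $MR\cdot2^{-s}n^2\le n^2/G$.

On a clean rectangle $I\times J$, the product over $\Sigma$ is constant. The restriction of the summand to $I\times J$, extended by zero, is therefore either zero or the rank-one matrix $\bigl([i\in I]f(i)\bigr)\cdot\bigl([j\in J]f'(j)\bigr)$. So all clean parts together equal $HH'^{\top}$, where $H$ and $H'$ have $n$ rows and at most $MR\cdot2^{O(s)}$ columns.

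To bound this number, note that $g\le m\le2c\log n$, and that $x\mapsto x\log(3em/x)$ is increasing on $(0,m]$. Hence
\[
\log R\le g\log\frac{3em}{g}\le\frac{\gamma\log n}{\log c}\cdot\log\frac{6e\,c\log c}{\gamma}=O\bigl(\gamma\log(1/\gamma)\bigr)\log n .
\]
Also, $\log M$ and $\log G$ are $O(g)=O(\gamma\log n)$. Thus $MR\cdot2^{O(s)}\le n^{O(\gamma\log(1/\gamma))}$, with a hidden constant that depends only on $\kappa$. Fix $\gamma$ so that this is at most $n^{0.1}$. In particular $G\le n^{0.1}$, and the partitions and the matrices $H,H'$ are built in expected time $n^{1.1}\poly(m,L)$.

Add up the rows of $H'$ within each group. This gives a matrix $H''$ with $n'=\lceil n/G\rceil\ge n^{0.9}$ rows, and the clean contribution to $\hat Z$ is $HH''^{\top}$. Split $H$ into at most $G$ blocks of at most $n'$ rows. Since $n^{0.1}\le(n')^{0.17}$, Theorem~\ref{thm:mm} multiplies each block by $H''^{\top}$ in time $(n')^2\poly(m,L)$. The total time is $(n^2/G)\poly(m,L)$.
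\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zeros}]
Repeat the construction $O(\log n)$ times independently. For each $(i,\Gamma)$, take the majority among the rounded values of $\hat Z(i,\Gamma)$. By Lemma~\ref{lem:round}, a Chernoff bound and a union bound, all majorities are correct with high probability. Summing over the groups gives the row counts. Lemma~\ref{lem:eval} bounds the expected time. To get a worst-case bound, abandon any repetition that exceeds ten times its expected time bound. Each repetition is then still correct for a given $(i,\Gamma)$ with probability at least $7/10$.
\end{proof}

\subsection{Algorithm for Attention in Logarithmic Dimension}

It remains to answer window queries by counting zeros.

\begin{lemma}\label{lem:reduce}
Let $S$ be piecewise separable with $m$ terms and bit length $L$. A window query of size $L$ to $S$ reduces to counting the zeros in each row of $\poly(m,L,\log n)$ piecewise separable matrices. These have the same predicates as $S$ and bit length $\poly(m,L,\log n)$. The reduction takes time $n\cdot\poly(m,L,\log n)$.
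\end{lemma}

\begin{proof}
Subtract $\tau_i$ from $\alpha_1(i)$ and increase $L$ by one, so that $\tau_i=0$ for all $i$. Splitting the weights by sign and by binary digit, we may assume that $w_j\in\{0,1\}$. We want the integers $Y_i=\sum_jw_j[S_{ij}\ge0]P(S_{ij})$.

\emph{The polynomial.} Each $Y_i$ has $\poly(m,L,\log n)$ bits. By the Chinese remainder theorem, it suffices to find $Y_i$ modulo every prime $p$ up to some bound $\poly(m,L,\log n)$. Let $S^{[p]}$ arise from $S$ by reducing every $\alpha_t(i)$ and $\beta_t(j)$ to $\{0,\dots,p-1\}$. Then $S^{[p]}\equiv S\pmod p$ and $0\le S^{[p]}_{ij}\le2mp$. Hence
\begin{equation}\label{eq:crt}
Y_i\equiv\sum_{v=0}^{2mp}P(v)\sum_j\,[w_j=1]\,[S^{[p]}_{ij}=v]\,[S_{ij}\ge0]\pmod p .
\end{equation}

\emph{The inequality.} For $0\le h\le L$, let $S^{(h)}$ arise from $S$ by replacing every $\alpha_t(i)$ and $\beta_t(j)$ by $\lfloor\alpha_t(i)/2^h\rfloor$ and $\lfloor\beta_t(j)/2^h\rfloor$. Entrywise,
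\[
S^{(0)}=S,\qquad S^{(L)}\le0,\qquad0\le S^{(h)}-2S^{(h+1)}\le2m .
\]
In particular, $S^{(h+1)}_{ij}\ge0$ implies $S^{(h)}_{ij}\ge0$. So $S_{ij}\ge0$ holds if and only if either $S^{(L)}_{ij}=0$ or $S^{(h)}_{ij}\ge0>S^{(h+1)}_{ij}$ for some $h<L$, and these $L+1$ alternatives are mutually exclusive. In the latter case $S^{(h)}_{ij}\le2m$ and $S^{(h+1)}_{ij}\ge-m$. Therefore
\begin{equation}\label{eq:scale}
[S_{ij}\ge0]=[S^{(L)}_{ij}=0]+\sum_{h=0}^{L-1}\ \sum_{u=0}^{2m}\ \sum_{u'=-m}^{-1}[S^{(h)}_{ij}=u]\,[S^{(h+1)}_{ij}=u'] .
\end{equation}

\emph{The conjunction.} Substitute \eqref{eq:scale} into \eqref{eq:crt}. Each inner sum now counts the columns $j$ at which at most four matrices $A_0,\dots,A_3$ all vanish. These matrices are piecewise separable with the predicates of $S$. Let $X$ be an integer larger than the absolute values of all their entries. Then they all vanish at $(i,j)$ if and only if $A_0+XA_1+X^2A_2+X^3A_3$ does. This combination is again piecewise separable with the same predicates.
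\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Lemma~\ref{lem:window}, Lemma~\ref{lem:reduce} and Theorem~\ref{thm:zeros}. Each call to Theorem~\ref{thm:zeros} is repeated logarithmically many times, in terms of the total number of calls, so that a union bound applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{m-thm:alg}]
We have $-|q-k|=(k-q)+[q<k](2q-2k)$ and $w\max(0,q+k)=[q+k>0](wq+wk)$. In both cases $B^2S$ is piecewise separable with $d+1$ terms and bit length $O(\log(dB))$. Apply Theorem~\ref{thm:main} to $B^2S$ with temperature $B^2T$.
\end{proof}

Finally, we show that Theorem~\ref{thm:main} covers every score in the second case of the trichotomy.

\begin{lemma}\label{lem:flat}
Let $\phi$ be continuous, piecewise polynomial and not curved. Then $\attc_\phi$ is truly subquadratic for every $d=O(\log n)$.
\end{lemma}

\begin{proof}
Call a cell \emph{open} if none of its prescribed signs is $0$. These cells are open sets, and their union is dense. On an open cell $\sigma$, all mixed derivatives $\partial^2F_\sigma/\partial q_a\partial k_b$ vanish, since $\phi$ is not curved. Being polynomials, they vanish identically. So no monomial of $F_\sigma$ involves both $q$ and $k$, and $F_\sigma=\alpha_\sigma(q)+\beta_\sigma(k)$ for rational polynomials $\alpha_\sigma,\beta_\sigma$.

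Every point $x=(q,k)$ lies in the closure of some open cell. By continuity, $\phi(x)=F_\sigma(x)$ for at least one open $\sigma$. Let $\sigma(x)$ be the first such cell in a fixed order. It is determined by the signs at $x$ of the members of $\mathcal P$ and of all differences $F_{\sigma'}-F_{\sigma''}$. Hence
\[
\phi(q,k)=\sum_{\sigma\text{ open}}[\sigma(q,k)=\sigma]\,\bigl(\alpha_\sigma(q)+\beta_\sigma(k)\bigr),
\]
where each indicator is a simple predicate for some $\kappa=\kappa(\phi)$. After multiplying $S$ and $T$ by a common denominator of size $\poly(B)$, the matrix $S$ is piecewise separable with $O(d)$ terms and bit length $O(\log B)$. Theorem~\ref{thm:main} now applies.
\end{proof}

\section{Consequences for Exact Search}\label{sec:apps}

\begin{proof}[Proof of Corollary~\ref{cor:nn}]
Let $x_i$ be the queries and $y_j$ the data points. The matrix $S_{ij}=-n\|x_i-y_j\|_1-j$ is piecewise separable with $d+1$ terms. The maximum of row $i$ is attained at a nearest neighbor of $x_i$, and its residue modulo $n$ identifies that neighbor. Theorem~\ref{thm:main} computes all row maxima.

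For the second statement, the case $p=\infty$ is due to Chan \cite{Cha17}. For $1<p<\infty$, the function $\phi(q,k)=-|q-k|^p$ is smooth near $(1,0)$, where its mixed derivative is $p(p-1)\ne0$. After scaling the coordinates to integers, the last assertion of Theorem~\ref{thm:curved} below gives the lower bound.
\end{proof}

\begin{corollary}\label{cor:cubic}
There is a constant $\delta>0$ such that the maximum over $\{0,1\}^\nu$ of a cubic polynomial with $L$-bit integer coefficients can be computed in randomized time $2^{(1-\delta)\nu}\poly(\nu,L)$. In particular, this bound holds for weighted Max-3-SAT.
\end{corollary}

\begin{proof}
We may assume that $\nu$ is even. Split the variables into halves $x$ and $y$, and index rows and columns by their $n=2^{\nu/2}$ assignments. Every monomial has degree at most one in $x$ or degree at most one in $y$. So the polynomial can be written as
\[
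\alpha_0(x)+\beta_0(y)+\sum_ty_t\,\alpha_t(x)+\sum_tx_t\,\beta_t(y).
\]
This matrix is piecewise separable with $\nu+1=O(\log n)$ terms, and its description can be built in time $n\cdot\poly(\nu,L)$. Apply Theorem~\ref{thm:main} and take the largest row maximum.
\end{proof}

For comparison, the algorithm of \cite{ACW16} solves unweighted Max-3-SAT in time $2^{\nu-\nu/\polylog(\nu)}$. We have not determined what the announced 3-SAT algorithm mentioned in Section~\ref{sec:prelim} implies for dense instances with large weights, so we claim no priority for Corollary~\ref{cor:cubic}.

\section{Lower Bounds for General Scores}\label{sec:hard}

Both lower bounds hide an inner product in the score. Let $x_i,y_j\in\Z^{d'}$ have entries bounded by $U\ge1$ in absolute value, where $d'\le d$. Say that $S$ \emph{encodes} these vectors with gap $\Delta>0$ if there are reals $\rho_i$ such that
\[
\bigl|S_{ij}/\Delta-\rho_i-\ip{x_i}{y_j}\bigr|\le1/4\qquad\text{for all }i,j .
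\]
In that case, a column that does not maximize $\ip{x_i}{y_j}$ scores at least $\Delta/2$ below any column that does. The next lemma reads the maxima off the Attention output, using the choice of values from \cite{HC26}.

\begin{lemma}\label{lem:decode}
Suppose $S$ encodes the vectors with gap $\Delta$, and let $V_j=y_j$, padded with zeros. If $T\le\Delta/(2\log(16nd'U^2))$ and $\eps\le1/(8d'U)$, then any $\eps$-approximation $O$ of $\att(S,V,T)$ satisfies $|\ip{x_i}{O_i}-\max_j\ip{x_i}{y_j}|\le1/4$ for all $i$.
\end{lemma}

\begin{proof}
The non-maximizing columns have total softmax weight at most $ne^{-\Delta/(2T)}\le1/(16d'U^2)$. Any two inner products differ by at most $2d'U^2$. So the softmax average of $\ip{x_i}{y_j}$ is within $1/8$ of the maximum. The error in $O$ adds at most $d'U\eps\le1/8$.
\end{proof}

\subsection{Lower Bound for Curved Scores}

\begin{theorem}\label{thm:curved}
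Assume $\OVH$. If $\phi$ is curved and $d=\omega(1)$, then $\attc_\phi$ is not truly subquadratic, even for $B,1/\eps\le\poly(n)$. The same holds for the problem of finding a column of largest score in every row.
\end{theorem}

\begin{proof}
By continuity, some mixed derivative $\partial^2\phi/\partial q_a\partial k_b$ is nonzero at a rational point $(q^*,k^*)$ near which $\phi$ is $C^3$. Put $f(x,y)=\phi(q^*\pm xe_a,\,k^*+ye_b)$, with the sign chosen so that $\eta=f_{xy}(0,0)$ is positive. By Taylor's theorem, with all derivatives taken at the origin,
\begin{equation}\label{eq:taylor}
f(hx,hy)+f(-hx,-hy)=2f(0,0)+h^2\bigl(f_{xx}x^2+2\eta xy+f_{yy}y^2\bigr)+O\bigl(h^3(|x|+|y|)^3\bigr)
\end{equation}
whenever $h>0$ and $h(|x|+|y|)$ is small enough.

Take an instance of $\mip$ in dimension $d'=\lfloor d/2\rfloor-1$, with entries bounded by $U=\poly(n)$. Let $h=1/(C_0d'^2U^3)$ for a large integer constant $C_0$. Append the coordinate $0$ to each $x_i$. Append to each $y_j$ a multiple of $h$ within $h$ of $\sqrt{d'U^2-\|y_j\|_2^2}$. The inner products do not change, and each extended $y_j$ has squared norm $d'U^2+O(h\sqrt{d'}U)$.

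For each of the $d'+1$ coordinates, use two positions $t\in[d]$ to realize the left side of \eqref{eq:taylor}. Fill any remaining position with $(q^*,k^*)$. Summing \eqref{eq:taylor} and dividing by $\Delta=2\eta h^2$ gives
\[
S_{ij}/\Delta=\rho_i+\ip{x_i}{y_j}+O\bigl(h\,d'^{3/2}U^3\bigr),
\]
where $\rho_i$ does not depend on $j$. If $C_0$ is large enough, the error is at most $1/4$. So $S$ encodes the original instance with gap $\Delta\ge1/\poly(n)$.

All entries are rational with a common denominator of size $\poly(n)$. Let $B=\poly(n)$ be a large enough multiple of this denominator, and set $T=\eps=1/B$. By Lemma~\ref{lem:decode}, one call to $\attc_\phi$ solves the instance. A column of largest score in every row solves it as well. The reduction takes time $n^{1+o(1)}$, so both claims follow from Theorem~\ref{thm:sxy}.
\end{proof}

\subsection{Lower Bound for Non-Separable Scores}

\begin{theorem}\label{thm:nonsep}
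Assume $\OVH$. If $\phi$ is continuous and not separable, and $d=\omega(\log n)$, then $\attc_\phi$ is not truly subquadratic, even for $B,1/\eps\le\poly(n)$.
\end{theorem}

\begin{proof}
Consider the expression $\phi(q^1,k^1)-\phi(q^1,k^0)-\phi(q^0,k^1)+\phi(q^0,k^0)$. If it always vanished, then fixing $q^0$ and $k^0$ would show that $\phi$ is separable. By continuity, it is therefore nonzero for some rational $q^0,q^1,k^0,k^1$. After exchanging $q^0$ and $q^1$ if necessary, it equals $-\Delta$ with $\Delta>0$. For bits $x,y$ we then have
\[
\phi(q^x,k^y)+\phi(q^0,k^{1-y})=\phi(q^x,k^0)+\phi(q^0,k^1)-\Delta xy .
\]
Take an Orthogonal Vectors instance in dimension $c\log n$, for any constant $c$. For large $n$ we have $2c\log n\le d$. Use two positions for each coordinate as above, and fill the rest with $(q^0,k^0)$. Then $S$ encodes the vectors $-x_i$ and $y_j$ with the constant gap $\Delta$.

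Let $B=\Theta(n)$ be a multiple of the denominators of $q^0,q^1,k^0,k^1$, and set $T=\eps=1/B$. By Lemma~\ref{lem:decode}, one call to $\attc_\phi$ gives $\min_j\ip{x_i}{y_j}$ for every $i$. A truly subquadratic algorithm would thus solve Orthogonal Vectors in time $O(n^{2-\delta})$ for a single $\delta>0$ and all $c$, contradicting $\OVH$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{m-thm:tri}]
A separable function is not curved, so exactly one case applies. If $\phi$ is separable, all rows of $D^{-1}A$ are equal, and it suffices to compute one row of the output. The second case follows from Lemma~\ref{lem:flat} and Theorem~\ref{thm:nonsep}. The third follows from Lemma~\ref{lem:const} and Theorem~\ref{thm:curved}.
\end{proof}

\section{Conclusion}

Low temperature alone does not confine fast Attention to constant dimension. Among the scores we classify, this happens exactly when the score can multiply a query coordinate by a key coordinate to high precision.

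Several questions remain open. Our algorithm is randomized and offline, it uses fast matrix multiplication, and its savings are too small for practical use. Is there a combinatorial algorithm for $\ell_1$ scores with the same qualitative guarantee? Can the dependence on bit length be removed, so that Corollary~\ref{cor:nn} holds on the real RAM? Finally, Theorem~\ref{m-thm:alg} handles a ReLU score with one hidden layer. We do not know whether it extends to all ReLU networks of constant depth with $O(\log n)$ neurons.

\end{document}
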